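\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\calH}{{\mathcal H}}
\newcommand{\calN}{{\mathcal N}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bsigma}{{\bar{\Sigma}}}
\newcommand{\bara}{{\bar{A}}}
\newcommand{\barq}{{\bar{Q}}}
\newcommand{\bbra}[1]{[\![#1]\!]}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\done}{\hfill$\diamondsuit$}

\begin{document}

\title{Maximum Entropy Control Between Gaussian Densities for Reachable
Discrete-Time Linear Systems with Quadratic Cost: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the problem of moving the state of a discrete-time linear
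system between two nondegenerate zero-mean Gaussian distributions at the least
entropy-regularized quadratic cost. Ito and Kashima obtained the unique optimal
policy in closed form by analyzing two coupled Riccati equations. We give a
short, self-contained proof of their theorem. One Gaussian integral over the
whole input sequence shows that a single Riccati recursion defines a policy, and
the same integral gives the terminal distribution under that policy. The proof
assumes only reachability over the full horizon, so the state matrices may be
singular. Under the original invertibility assumption, we recover the original
formula and its zero-noise limit.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{T}{his} paper deals with density control, in which a feedback
policy must carry the state of a system from one prescribed distribution to
another at minimum cost. For continuous-time linear systems with Gaussian end
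points, Chen, Georgiou, and Pavon found the optimal policy explicitly, first for
an input cost~\cite{CGP1} and then with a state cost~\cite{CGP3}. In discrete
time, Ito and Kashima found explicit policies for maximum entropy (MaxEnt)
density control, where the cost includes a reward for the entropy of the policy.
They treated an input cost in \cite{IK24} and a general quadratic cost in
\cite{IK25}.

The main result of the latter work, \cite[Theorem~1]{IK25}, says that the unique
optimal policy is a linear state feedback plus Gaussian noise, computed from a
Riccati recursion with an explicit terminal value. This terminal value need not
be positive semidefinite. One must therefore prove that the recursion does not
break down and that the proposed noise covariances are positive definite, as
well as that the target is reached. The proof in \cite{IK25} does this through
six propositions and three lemmas. It turns the covariance equation into a second
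Riccati equation, linearizes both, solves the boundary value problem as in
\cite{CGP3}, and joins estimates on two subintervals of the horizon. It also uses
results of \cite{LRT} on symplectic transition matrices.

{\it Contributions:}
We replace this analysis with a direct computation. Throughout, the system is
deterministic, the running cost is a nonnegative quadratic form with positive
definite input weight, and the end-point distributions are nondegenerate
zero-mean Gaussians.
\begin{enumerate}
\item[1)] We prove \cite[Theorem~1]{IK25} in full, including the formula for the
terminal value and uniqueness among history-dependent policies. The tools are
completion of squares, affine images of Gaussian vectors, the chain rule, and
nonnegativity of the Kullback--Leibler (KL) divergence. No result of the cited
papers is used.
\item[2)] The same proof gives a closed form under reachability over the full
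horizon alone (Theorem~\ref{thm:main}). Reachability on subintervals is not
needed. Neither is invertibility of the state matrices, whose removal is listed
as future work in \cite{IK25}.
\item[3)] Under reachability and the invertibility assumption of \cite{IK25},
the zero-noise limit \cite[Theorem~2]{IK25} follows in a few more lines
(Theorem~\ref{thm:zero}).
\end{enumerate}

{\it Related work:}
Besides \cite{IK25}, the closest work is \cite{IK26}. For nonlinear systems and
general end-point distributions, it identifies MaxEnt steering with a
Schr\"odinger bridge whose reference is the optimal process without a terminal
constraint. Its Theorem~1 gives existence and uniqueness whenever an end-point
coupling of finite KL divergence exists, with no invertibility assumption, and
its Proposition~5 expresses the policy through the factors of the static bridge.
Our Proposition~\ref{prop:integral} reweights the same reference by a function of
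the terminal state, which is the standard construction for such
bridges~\cite{Leonard}. To deduce \cite[Theorem~1]{IK25} from those general
results, one would still have to compute the reference and the factors, derive
the Riccati recursion, and identify its terminal value. We show that these
computations are short and are sufficient by themselves, so that the existence,
disintegration, and Markovization theorems can be left out. A Gaussian bridge with
state cost and a random-walk reference is treated in \cite{Lambert} by iterating
forward and backward Riccati passes.

The other ingredients also have precedents. Replacing the terminal constraint by
a terminal cost and completing squares is the verification argument of
\cite{CGP1,IK24,IK25}. The exponential form of MaxEnt trajectory distributions is
familiar from control as inference~\cite{Levine}. Stacked inputs are used for
unregularized covariance steering in \cite{GT,BB}. The link between a positive
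definite quadratic functional and a solvable Riccati recursion is the classical
discrete Jacobi condition; see, e.g., \cite{Bohner}. For invertible state
matrices, \cite[Theorem~2]{LRT} expresses that solvability as one matrix
inequality at the initial time, and our condition $D\succ0$ is a terminal-time
counterpart. Finally, the matrix equation \eqref{eq:quadratic} and its solution
are those of Gaussian entropic optimal transport~\cite{Janati,ADM}.

{\it Organization:}
Section~\ref{sec:formulation} states the problem and reduces it to the choice of
a terminal weight. Section~\ref{sec:solution} makes that choice and obtains the
main theorem. Section~\ref{sec:zero} removes the regularization,
Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion}
concludes.

{\it Notation:}
We write $\bbra{k,l}:=\{k,\ldots,l\}$. For symmetric $A$, the relations $A\succ0$
and $A\succeq0$ mean positive definite and positive semidefinite, $A^{1/2}$ is the
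positive semidefinite square root, and $\|x\|_A^2:=x^\top Ax$. The Gaussian
distribution with mean $\mu$ and covariance $\Sigma$ is $\calN(\mu,\Sigma)$, and
its density is $\calN(\cdot|\mu,\Sigma)$. For densities $p,q$, the entropy is
$\calH(p):=-\int p\log p$ and the KL divergence is
$D_{\rm KL}(p\|q):=\int p\log(p/q)$. The latter is nonnegative and vanishes only
when $p=q$ almost everywhere.

\section{Problem Formulation and Reduction to a Terminal Weight}
\label{sec:formulation}
Fix a horizon $N\ge1$. For $k\in\bbra{0,N-1}$, the system and the running cost are
\begin{align}
x_{k+1}&=A_kx_k+B_ku_k,\qquad x_k\in\bbR^n,\ u_k\in\bbR^m,\label{eq:system}\\
\ell_k(x,u)&:=\tfrac12x^\top Q_kx+x^\top S_ku+\tfrac12u^\top R_ku,\nonumber
\end{align}
where $R_k\succ0$ and $\barq_k:=Q_k-S_kR_k^{-1}S_k^\top\succeq0$. With
$\bara_k:=A_k-B_kR_k^{-1}S_k^\top$ and $v_k:=u_k+R_k^{-1}S_k^\top x_k$, they become
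\begin{equation}\label{eq:bar}
\begin{aligned}
x_{k+1}&=\bara_kx_k+B_kv_k,\\
\ell_k(x_k,u_k)&=\tfrac12x_k^\top\barq_kx_k+\tfrac12\|v_k\|_{R_k}^2\ge0 .
\end{aligned}
\end{equation}
A policy $\pi=\{\pi_k\}_{k=0}^{N-1}$ specifies the conditional density
$\pi_k(\cdot|h_k)$ of $u_k$ given the history $h_k:=(x_0,u_0,\ldots,u_{k-1},x_k)$.

\begin{problem}[MaxEnt density control]\label{prob:main}
Given $\varepsilon>0$ and $\bsigma_0,\bsigma_N\succ0$, minimize
\begin{equation}\label{eq:cost}
J(\pi):=\bbE\Biggl[\sum_{k=0}^{N-1}
\Bigl(\ell_k(x_k,u_k)-\varepsilon\calH(\pi_k(\cdot|h_k))\Bigr)\Biggr]
\end{equation}
subject to \eqref{eq:system} and
\begin{equation}\label{eq:ends}
x_0\sim\calN(0,\bsigma_0),\qquad x_N\sim\calN(0,\bsigma_N).
\end{equation}
\done
\end{problem}

The minimization is over all policies for which \eqref{eq:cost} is meaningful,
that is, the entropies are almost surely finite and the expectation exists in
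$[-\infty,\infty]$. Policies that agree at almost every history are identified.

Stack the inputs into $\bu:=[u_0^\top\ \cdots\ u_{N-1}^\top]^\top\in\bbR^{mN}$, so
that each $x_k$ is a linear function of $(x_0,\bu)$. For a symmetric $n\times n$
matrix $F$, define the quadratic form
\[
L_F(x_0,\bu):=\sum_{k=0}^{N-1}\ell_k(x_k,u_k)+\tfrac12x_N^\top Fx_N .
\]
The associated Riccati recursion starts from $\Pi_N=F$ and reads
\begin{equation}\label{eq:riccati}
\begin{aligned}
V_k&:=R_k+B_k^\top\Pi_{k+1}B_k,\\
\Pi_k&:=\barq_k+\bara_k^\top\bigl(\Pi_{k+1}
-\Pi_{k+1}B_kV_k^{-1}B_k^\top\Pi_{k+1}\bigr)\bara_k .
\end{aligned}
\end{equation}
If every $V_k$ is positive definite, it defines the policy
\begin{equation}\label{eq:policy}
\begin{aligned}
\pi_k^F(u|x_k)&:=\calN\bigl(u\,|-K_kx_k,\ \varepsilon V_k^{-1}\bigr),\\
K_k&:=V_k^{-1}(B_k^\top\Pi_{k+1}A_k+S_k^\top).
\end{aligned}
\end{equation}
The next result derives these $N$ positivity conditions from a single one.

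\begin{proposition}\label{prop:verify}
Suppose that $L_F(0,\bu)>0$ for all $\bu\ne0$.
\begin{itemize}
\item[(i)] The recursion \eqref{eq:riccati} is well defined, and $V_k\succ0$ for
all $k\in\bbra{0,N-1}$.
\item[(ii)] Under $\pi^F$, the conditional density of $\bu$ given $x_0$ is
proportional to $e^{-L_F(x_0,\bu)/\varepsilon}$.
\item[(iii)] If $\pi^F$ satisfies \eqref{eq:ends}, then it is the unique optimal
policy of Problem~\ref{prob:main}. \done
\end{itemize}
\end{proposition}

\begin{IEEEproof}
Whenever $\Pi_{k+1}$ is defined and $V_k\succ0$, completing the square in $v_k$ in
\eqref{eq:bar} gives
\begin{multline}\label{eq:square}
\ell_k(x_k,u_k)+\tfrac12x_{k+1}^\top\Pi_{k+1}x_{k+1}\\
=\tfrac12x_k^\top\Pi_kx_k+\tfrac12\|u_k+K_kx_k\|_{V_k}^2 ,
\end{multline}
where we used $v_k+V_k^{-1}B_k^\top\Pi_{k+1}\bara_kx_k=u_k+K_kx_k$.

(i) We argue by backward induction. Suppose that $V_j\succ0$ for $k<j\le N-1$, so
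that $\Pi_{k+1}$ is defined. Given $a\in\bbR^m\setminus\{0\}$, start from $x_0=0$
and apply $u_j=0$ for $j<k$, $u_k=a$, and $u_j=-K_jx_j$ for $j>k$. Then $x_k=0$ and
$x_{k+1}=B_ka$. Summing \eqref{eq:square} over the times $j>k$ yields
\[
0<L_F(0,\bu)=\ell_k(0,a)+\tfrac12a^\top B_k^\top\Pi_{k+1}B_ka
=\tfrac12a^\top V_ka .
\]

(ii) Summing \eqref{eq:square} over all times gives, for a constant $c$,
\begin{equation}\label{eq:gibbs}
L_F(x_0,\bu)=c+\tfrac12x_0^\top\Pi_0x_0
-\varepsilon\log\prod_{k=0}^{N-1}\pi_k^F(u_k|x_k).
\end{equation}
The product is the conditional density of $\bu$ given $x_0$.

(iii) Let $\pi$ satisfy \eqref{eq:ends} and $J(\pi)<\infty$, and put
\[
Y_k:=-\sum_{j<k}\bigl(\log\pi_j^F(u_j|x_j)+\calH(\pi_j(\cdot|h_j))\bigr).
\]
By \eqref{eq:gibbs}, $J(\pi)=J_*+\varepsilon\bbE[Y_N]$, where
$J_*:=c+\frac12\tr(\Pi_0\bsigma_0-F\bsigma_N)$ does not depend on $\pi$. Writing
$d_k:=D_{\rm KL}(\pi_k(\cdot|h_k)\|\pi_k^F(\cdot|x_k))$, we have
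\[
\bbE[Y_{k+1}|h_k]=Y_k+d_k\ge Y_k .
\]
This inequality shows that each $Y_k$ is integrable: its positive part is
integrable because that of $Y_N$ is, and then $\bbE[Y_k]\ge\bbE[Y_0]=0$. Taking
expectations and summing, we get
\[
J(\pi)=J_*+\varepsilon\sum_{k=0}^{N-1}\bbE[d_k].
\]
Hence $J(\pi)\ge J_*$, with equality exactly when
$\pi_k(\cdot|h_k)=\pi_k^F(\cdot|x_k)$ almost surely for every $k$. The Gaussian
policy $\pi^F$ has finite cost, so it attains $J_*$.
\end{IEEEproof}

\section{Closed-Form Solution via One Gaussian Integral}\label{sec:solution}
It remains to find a weight $F$ for which $L_F(0,\cdot)$ is positive definite and
$\pi^F$ reaches the target. Proposition~\ref{prop:integral} reduces both
requirements to one quadratic matrix equation. Proposition~\ref{prop:blocks} then
translates the answer into the notation of \cite{IK25}.

Define matrices $\Psi,\Gamma,\Xi$ and a symmetric matrix $\Theta$ by
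\begin{align}
x_N&=\Psi x_0+\Gamma\bu,\label{eq:stack}\\
L_0(x_0,\bu)&=\tfrac12\bu^\top\Theta\bu+\bu^\top\Xi x_0+L_0(x_0,0),\nonumber
\end{align}
where $L_0$ is $L_F$ with $F=0$. Then $\Theta\succ0$. Indeed, if $x_0=0$ and $u_k$
is the first nonzero input, then $x_k=0$, and \eqref{eq:bar} gives
$L_0(0,\bu)\ge\ell_k(0,u_k)>0$. We make one assumption.

\begin{assumption}\label{ass:reach}
The system \eqref{eq:system} is reachable from time $0$ to time $N$, that is,
${\rm rank}\,\Gamma=n$. \done
\end{assumption}

It allows us to define the $n\times n$ matrices
\begin{equation}\label{eq:PZ}
P:=(\Gamma\Theta^{-1}\Gamma^\top)^{-1},\qquad
Z:=P(\Psi-\Gamma\Theta^{-1}\Xi).
\end{equation}
Under the input density proportional to $e^{-L_0/\varepsilon}$, the terminal state
given $x_0$ has inverse covariance $P/\varepsilon$. A terminal weight $F$ replaces
$P$ by $P+F$, so we take $D=P+F$ as the unknown. Appendix~\ref{app:integral} turns
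this observation into the following statement.

\begin{proposition}\label{prop:integral}
Under Assumption~\ref{ass:reach}, let $D\succ0$ and $F:=D-P$. Then $L_F(0,\bu)>0$
for all $\bu\ne0$. Under $\pi^F$, the conditional distribution of $x_N$ given $x_0$
is $\calN(D^{-1}Zx_0,\varepsilon D^{-1})$. \done
\end{proposition}

Consequently, for $x_0\sim\calN(0,\bsigma_0)$, the terminal state is a zero-mean
Gaussian vector, and \eqref{eq:ends} holds exactly when
\begin{equation}\label{eq:quadratic}
D^{-1}Z\bsigma_0Z^\top D^{-1}+\varepsilon D^{-1}=\bsigma_N .
\end{equation}
Set $X:=\bsigma_N^{1/2}D\bsigma_N^{1/2}$ and
$W:=\bsigma_N^{1/2}Z\bsigma_0Z^\top\bsigma_N^{1/2}$. Multiplying
\eqref{eq:quadratic} by $\bsigma_N^{1/2}D$ on the left and by $D\bsigma_N^{1/2}$ on
the right turns it into $W+\varepsilon X=X^2$, that is,
$(X-\frac\varepsilon2I)^2=\frac{\varepsilon^2}4I+W$. It is therefore solved by the
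positive definite matrix
\begin{equation}\label{eq:D}
D_\varepsilon:=\frac\varepsilon2\bsigma_N^{-1}
+\bsigma_N^{-1/2}\Bigl(\frac{\varepsilon^2}4I+W\Bigr)^{1/2}\bsigma_N^{-1/2}.
\end{equation}

This already solves Problem~\ref{prob:main}. To obtain the formula as it is stated
in \cite{IK25}, suppose that every $\bara_k$ is invertible. Let
$G_k:=B_kR_k^{-1}B_k^\top$ and, following that paper, define $n\times n$ blocks
$\varphi_{ij}$ by
\begin{align}
M_k^{-1}&:=\begin{bmatrix}
\bara_k^{-1}&\bara_k^{-1}G_k\\
\barq_k\bara_k^{-1}&\ \barq_k\bara_k^{-1}G_k+\bara_k^\top
\end{bmatrix},\label{eq:M}\\
\begin{bmatrix}\varphi_{11}&\varphi_{12}\\ \varphi_{21}&\varphi_{22}\end{bmatrix}
&:=M_0^{-1}M_1^{-1}\cdots M_{N-1}^{-1}.\label{eq:phi}
\end{align}
Appendix~\ref{app:blocks} relates these blocks to \eqref{eq:PZ}.

\begin{proposition}\label{prop:blocks}
If Assumption~\ref{ass:reach} holds and every $\bara_k$ is invertible, then
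$\varphi_{12}$ is invertible, $Z=\varphi_{12}^{-1}$, and
$P=\varphi_{12}^{-1}\varphi_{11}$. \done
\end{proposition}

Propositions~\ref{prop:verify} and~\ref{prop:integral} with $D=D_\varepsilon$ give
the first part of the main theorem, and Proposition~\ref{prop:blocks} gives the
second.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:reach}, the recursion \eqref{eq:riccati} with
$\Pi_N=D_\varepsilon-P$ is well defined and satisfies
$V_k=R_k+B_k^\top\Pi_{k+1}B_k\succ0$ for all $k\in\bbra{0,N-1}$.
Problem~\ref{prob:main} has exactly one optimal policy, namely
\[
\pi_k^*(u|x_k)=\calN\bigl(u\,|-V_k^{-1}(B_k^\top\Pi_{k+1}A_k+S_k^\top)x_k,\
\varepsilon V_k^{-1}\bigr).
\]
If, in addition, every $\bara_k$ is invertible, then
\begin{align}
&\Pi_N=-\varphi_{12}^{-1}\varphi_{11}+\frac\varepsilon2\bsigma_N^{-1}
\label{eq:terminal}\\
&+\bsigma_N^{-1/2}\Bigl(\frac{\varepsilon^2}4I
+\bsigma_N^{1/2}\varphi_{12}^{-1}\bsigma_0\varphi_{12}^{-\top}\bsigma_N^{1/2}
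\Bigr)^{1/2}\bsigma_N^{-1/2}.\nonumber
\end{align}
\done
\end{theorem}

\begin{rmk}\label{rmk:contains}
Theorem~\ref{thm:main} contains \cite[Theorem~1]{IK25}. That result takes
$R_k\equiv I$ and $\varepsilon=1$, in which case \eqref{eq:terminal} is the matrix
called $Y_{N,+}$ there. It assumes that every $\bara_k$ is invertible and that,
for some $k_{\rm r}\in\bbra{1,N}$, the reachability Gramian of
$\{(\bara_k,B_k)\}$ is invertible on $\bbra{0,k}$ for all $k\in\bbra{k_{\rm r},N}$
and on $\bbra{k,N}$ for all $k\in\bbra{0,k_{\rm r}}$. In particular, the system in
\eqref{eq:bar} is reachable on $\bbra{0,N}$. Since it has the same state
trajectories as \eqref{eq:system}, Assumption~\ref{ass:reach} holds. \done
\end{rmk}

\begin{rmk}
Assumption~\ref{ass:reach} is necessary if every target $\bsigma_N\succ0$ is to be
feasible. If $a^\top\Gamma=0$ for some $a\ne0$, then $a^\top x_N=a^\top\Psi x_0$,
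and no policy can change its variance. \done
\end{rmk}

\section{The Unregularized Problem as a Zero-Noise Limit}\label{sec:zero}
The same propositions handle the problem without the entropy term. Let $D_0$ be
the matrix \eqref{eq:D} with $\varepsilon=0$.

\begin{theorem}\label{thm:zero}
Let Assumption~\ref{ass:reach} hold and let every $\bara_k$ be invertible. Then
\eqref{eq:riccati} with $\Pi_N=D_0-P$ is well defined, and the feedback
$u_k=-K_kx_k$ is the almost surely unique minimizer of $\bbE[L_0(x_0,\bu)]$ among
square-integrable control processes satisfying \eqref{eq:system} and
\eqref{eq:ends}. As $\varepsilon\searrow0$, the mean of the policy in
Theorem~\ref{thm:main} converges to this feedback, and its covariance converges to
zero. \done
\end{theorem}

\begin{IEEEproof}
By Proposition~\ref{prop:blocks}, $Z$ is invertible, so $D_0\succ0$. Apply
Propositions~\ref{prop:verify} and~\ref{prop:integral} to $F=D_0-P$ with any
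$\varepsilon>0$. They show that \eqref{eq:riccati} is well defined with
$V_k\succ0$. The trajectory under $u_k=-K_kx_k$ is the conditional mean, given
$x_0$, of the trajectory under $\pi^F$, so it ends at $x_N=D_0^{-1}Zx_0$. This
satisfies \eqref{eq:ends} because $D_0$ solves \eqref{eq:quadratic} with
$\varepsilon=0$. For any feasible control process, \eqref{eq:square} gives
\[
2\bbE[L_0]=\tr(\Pi_0\bsigma_0-F\bsigma_N)
+\sum_{k=0}^{N-1}\bbE\bigl[\|u_k+K_kx_k\|_{V_k}^2\bigr],
\]
which proves optimality and uniqueness. Finally, $D_\varepsilon\to D_0$, and the
recursion \eqref{eq:riccati} is continuous in its terminal value at $D_0-P$ because
each $V_k$ is invertible there. This gives the convergence.
\end{IEEEproof}

\section{Example}\label{sec:example}
The following case can be checked by hand. Let $N=2$, $\varepsilon=1$, $Q_k=I$,
$S_k=0$, $R_k=1$, and
\[
A_k=A=\begin{bmatrix}1&1\\0&0\end{bmatrix},\quad
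B_k=\begin{bmatrix}0\\1\end{bmatrix},\quad
\bsigma_0=\tfrac14I,\quad\bsigma_N=3I .
\]
Both assumptions of \cite{IK25} fail, since $A$ is singular and no proper
subinterval has an invertible Gramian. Here $\Gamma=I$, $\Psi=A$,
$\Theta={\rm diag}(2,1)$, and $\Xi=0$. Hence $P={\rm diag}(2,1)$, $Z=2A$, and
\eqref{eq:D} gives $D_1={\rm diag}(1,1/3)$. The terminal value
$\Pi_2=-{\rm diag}(1,2/3)$ is negative definite, and the recursion yields
\[
V_1=\tfrac13,\quad K_1=0,\quad
\Pi_1=\begin{bmatrix}0&-1\\-1&0\end{bmatrix},\quad V_0=1,
\]
and $K_0=-[1\ \ 1]$. With $s:=[1\ \ 1]x_0\sim\calN(0,1/2)$, the optimal inputs are
$u_0=s+w_0$ and $u_1=w_1$, where $w_0\sim\calN(0,1)$, $w_1\sim\calN(0,3)$, and
$x_0$ are independent. Thus $x_2=[2s+w_0\ \ w_1]^\top\sim\calN(0,3I)$, as required.

\section{Conclusion}\label{sec:conclusion}
We proved the closed-form solution of MaxEnt density control between nondegenerate
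zero-mean Gaussians for reachable discrete-time linear systems with quadratic
cost. Once the terminal weight is written as $D-P$, the inequality $D\succ0$ makes
the Riccati recursion well defined, and the terminal constraint becomes a quadratic
equation in $D$. The argument needs neither the second Riccati equation nor the
backward control problem of \cite{IK25}, and we have not reproved the results of
that paper about them. It does rely on the state being determined by $x_0$ and the
inputs, so it does not cover systems with process noise.

\appendices

\section{Proof of Proposition~\ref{prop:integral}}\label{app:integral}
Fix $x_0$. As a function of $\bu$, $e^{-L_0(x_0,\bu)/\varepsilon}$ is a positive
multiple of the density of $\calN(-\Theta^{-1}\Xi x_0,\varepsilon\Theta^{-1})$. By
\eqref{eq:stack} and \eqref{eq:PZ}, the image of this distribution under
$\bu\mapsto x_N$ is $\calN(P^{-1}Zx_0,\varepsilon P^{-1})$, whose density at $y$ is
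proportional to $e^{-(y^\top Py/2-y^\top Zx_0)/\varepsilon}$. For a Borel function
$g\ge0$, integrate $g(y)e^{-y^\top Fy/(2\varepsilon)}$ against this image. Since
$P+F=D$, we obtain
\begin{multline}\label{eq:integral}
\int_{\bbR^{mN}}g(x_N)\,e^{-L_F(x_0,\bu)/\varepsilon}\,\rmd\bu\\
=\kappa(x_0)\int_{\bbR^n}g(y)\,e^{-(y^\top Dy/2-y^\top Zx_0)/\varepsilon}\,\rmd y,
\end{multline}
where $\kappa(x_0)\in(0,\infty)$ does not depend on $g$.

For $g\equiv1$ and $x_0=0$, the right-hand side is finite because $D\succ0$. A
quadratic form $q$ with $e^{-q}$ integrable is positive definite, as
diagonalization shows. Hence $L_F(0,\cdot)$ is positive definite.
Proposition~\ref{prop:verify}(ii) now applies, and \eqref{eq:integral}, divided by
its value at $g\equiv1$, says that under $\pi^F$ the conditional distribution of
$x_N$ is $\calN(D^{-1}Zx_0,\varepsilon D^{-1})$.

\section{Proof of Proposition~\ref{prop:blocks}}\label{app:blocks}
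Fix $x_0,y\in\bbR^n$ and put $p:=Zx_0-Py$. The gradient of
$\bu\mapsto L_0(x_0,\bu)+p^\top x_N$ vanishes at
$\bu=-\Theta^{-1}(\Xi x_0+\Gamma^\top p)$. By \eqref{eq:stack} and \eqref{eq:PZ},
this input leads to $x_N=P^{-1}(Zx_0-p)=y$. Along its trajectory, define the usual
costate
\[
\lambda_N:=p,\qquad\lambda_k:=Q_kx_k+S_ku_k+A_k^\top\lambda_{k+1}.
\]
By the chain rule, $\lambda_k$ is the gradient of
$\sum_{j\ge k}\ell_j+p^\top x_N$ with respect to $x_k$, with the inputs held fixed.
The vanishing of the gradient with respect to $u_k$ therefore reads
$R_ku_k+S_k^\top x_k+B_k^\top\lambda_{k+1}=0$. Eliminating $u_k$ gives
\[
x_{k+1}=\bara_kx_k-G_k\lambda_{k+1},\qquad
\lambda_k=\barq_kx_k+\bara_k^\top\lambda_{k+1},
\]
or, by \eqref{eq:M},
\[
\begin{bmatrix}x_k\\ \lambda_k\end{bmatrix}
=M_k^{-1}\begin{bmatrix}x_{k+1}\\ \lambda_{k+1}\end{bmatrix}.
\]
The first block row of \eqref{eq:phi} now yields
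\[
x_0=\varphi_{11}y+\varphi_{12}(Zx_0-Py).
\]
Since $x_0$ and $y$ are arbitrary, $\varphi_{12}Z=I$ and
$\varphi_{11}=\varphi_{12}P$.

\end{document}
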